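# One Short Reduction for Both BFS-Tree Monitoring Problems

Claude

*Autonomous unpublished manuscript*

**Abstract—** Breitbart, Dragan and Gobjuka studied how few roots suffice for their BFS-trees to cover all edges of a network. In their E-Problem the trees may be chosen, and in their A-Problem every choice of trees must work. Their main theorem says that both problems are NP-hard on unweighted graphs. We prove it with a single reduction from vertex cover: subdivide every edge twice and join all new nodes to one hub. If the original graph has no isolated nodes and its vertex cover number is at least three, both optima equal that number. We also prove that both problems have polynomial-time (ln|V|+1)-approximations and, using the known hardness of set cover, that neither has a polynomial-time (1−ε)ln|V|-approximation for fixed ε>0 unless P=NP.

*Classification:* Algorithms, NP-hardness, Shortest path trees

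## I. INTRODUCTION

A monitor placed at a network node observes the links of a shortest path tree rooted there. Monitors generate traffic, so an operator wants to observe all links with as few of them as possible. Breitbart, Dragan and Gobjuka [1] distinguished the case where the operator controls the trees (the E-Problem) from the case where the operator does not (the A-Problem). They proved that both are NP-hard when all edges have length one [1, Theorem III.1].

This paper gives a simpler proof of that theorem. One graph serves both problems. It has a single auxiliary hub and needs no weights, no forced roots and no replication of the instance. The analysis rests on three distance computations, and the only outside fact used is the NP-hardness of vertex cover.

For completeness, we also prove the approximability bounds that accompany the theorem in [1]. Two qualifications apply. We read the lower bound "ln|V|" in the sense customary for set cover, namely (1−ε)ln|V| for every fixed ε>0, assuming P≠NP. Our upper bound for the E-Problem is for a greedy algorithm that may revise the trees of earlier roots. The heuristic Max_New_Edges of [1] does not revise them, and we show that its worst-case ratio is at least linear in |V|.

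Section II reviews earlier proofs. Section III defines the problems and contains the whole proof of the main theorem. Section IV treats approximation, and Section V concludes.

## II. RELATED WORK

Bejerano and Rastogi [2] studied link monitoring in weighted networks with a prescribed tree at each node. In [1], hardness of the E-Problem is obtained from their construction, and hardness of the A-Problem by a reduction from set cover. The authors note that the former can also be derived from the latter. The notions of horizontal and unavoidable edges used below come from [1].

Foucaud, Kao, Klasing, Miller and Ryan [3] study the A-Problem under the name *distance-edge-monitoring*. Theirs is the shortest hardness proof for it that we know, and it is the closest to ours. They reduce from vertex cover by adding a node adjacent to all others [3, Theorem 21], so the idea of combining vertex cover with a hub is not new here. That reduction fails for the E-Problem, as the example in Section III shows. Ours has comparable length and proves both halves of the theorem, which removes the need for a set cover construction.

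Theorem 24 of [3] gives logarithmic inapproximability of the A-Problem, by a reduction from set cover to graphs of diameter four with two extra roots. The graph in Section IV is of the same kind, and we claim no novelty for it. Our analysis makes it serve the E-Problem as well.

Boothe, Dvořák, Farley and Proskurowski [4] also consider the complexity of covering a graph by shortest paths from few roots. We were unable to consult that paper and have not compared constructions. The greedy analysis in Section IV is the standard one for submodular covering, due to Wolsey [5].

## III. MODEL

Let G=(V,E) be a connected, simple, unweighted graph with at least one edge, and let d denote distance in G. Given a root r, a *parent* of a node b≠r is a neighbor a of b with d(r,a)=d(r,b)−1. A *BFS-tree* (shortest path tree) rooted at r is obtained by joining every b≠r to one of its parents.

An edge (a,b) is *horizontal* for r if d(r,a)=d(r,b). It is *unavoidable* for r if one of its ends is the only parent of the other. Since the parents are chosen independently, the definitions give the following.

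**Observation 1:** An edge that is horizontal for r lies in no BFS-tree rooted at r. An edge lies in all BFS-trees rooted at r exactly when it is unavoidable for r.

The two problems ask for a smallest feasible set R⊆V.

- **E-Problem:** R is feasible if *some* choice of one BFS-tree per root in R covers E.
- **A-Problem:** R is feasible if *every* such choice covers E.

Write OPT_E and OPT_A for the optima. Every A-feasible set is E-feasible, so OPT_E ≤ OPT_A.

The two values can be far apart. Take t≥2 paths s–a_i–b_i that share only s, and add a node h adjacent to all their nodes. Call the result F_t. The star at h, together with the BFS-tree at s that contains all t paths, covers every edge, so OPT_E=2. However, (a_i,b_i) is horizontal for every root other than a_i, b_i and s, and s can avoid it by making h the parent of b_i. Hence OPT_A ≥ t. Since F_t−h has vertex cover number t, this example also shows that adding a universal node does not reduce vertex cover to the E-Problem.

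We now give the reduction. Let H be a simple graph without isolated nodes, and let τ be the size of its smallest vertex cover. Call the nodes of H *old*. To form G, replace each edge (u,v) of H by a path u–x–y–v through two *new* nodes, and call this path a *link*. Then join all new nodes to one further node h (Fig. 1). In G, the old nodes are at distance 2 from h and at distance at least 3 from one another.

```
u ——— x ——— y ——— v
       \   /
         h
```

*Fig. 1. The link replacing an edge (u,v). All links share the hub h.*

**Lemma III.1:** If τ≥3, then OPT_E(G)=OPT_A(G)=τ.

*Proof:* Fix a link u–x–y–v. Every node off this link is equidistant from x and y:

- The hub is at distance 1 from both.
- A new node off the link is adjacent to h and to neither x nor y, so it is at distance 2 from both.
- An old node off the link has only such new nodes as neighbors, so it is at distance 3 from both.

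Thus (x,y) is horizontal for every root off the link, and an E-feasible set must meet every link. Discard h from such a set and move each new node in it to its old neighbor. The result is a vertex cover of H, so τ ≤ OPT_E.

Conversely, let C be a minimum vertex cover, with u∈C, say. The link is the only shortest path from u to v, so it lies in every BFS-tree rooted at u. Since |C|≥3, there is a node w∈C∖{u,v}. We have d(w,x)=d(w,y)=3 and d(w,u), d(w,v) ≥ 3. For the root w, therefore, h is the only parent of x and of y. So all five edges of Fig. 1 are covered, whichever trees are chosen at the nodes of C. This holds for every link, and so OPT_E ≤ OPT_A ≤ τ. ∎

Computing τ is NP-hard [6]. Deleting isolated nodes and adding three separate edges raises τ by exactly three and ensures the hypotheses of the lemma. The graph G is built in polynomial time. This proves the main theorem.

**Theorem III.1:** On unweighted graphs, the E-Problem and the A-Problem are both NP-hard.

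The same lemma covers the version with one prescribed BFS-tree per node [2], since its optimum lies between OPT_E and OPT_A.

## IV. HEURISTIC ALGORITHMS

### A. One greedy algorithm for both problems

For R⊆V, let f_A(R) be the number of edges that are unavoidable for some root in R. Let f_E(R) be the largest number of edges that can be covered by one BFS-tree per root in R. In either problem, R is feasible exactly when the corresponding function equals |E|. For f_E this is the definition. For f_A it follows from Observation 1, because an edge that is unavoidable for no root can be left out of all the trees at once.

**Lemma IV.1:** The functions f_A and f_E are nondecreasing, submodular and computable in polynomial time. Trees attaining f_E(R) can be found in polynomial time.

*Proof:* The function f_A is the size of a union of sets, one per root, each found by breadth-first search. So it has the stated properties.

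For f_E, call a pair (r,b) of distinct nodes a *slot* of r. Form a bipartite graph that joins the slot (r,b) to each edge (a,b)∈E for which a is a parent of b with respect to r. Choosing a tree at r means choosing one adjacent edge for each slot of r.

Given trees at the roots of R, assign each covered edge to one slot that chose it. This gives a matching. Conversely, any matching from slots of R extends to a choice of trees, by filling the unmatched slots arbitrarily. So f_E(R) is the size of a maximum matching from the slots of R, and this matching yields the trees.

In any bipartite graph, the size of a maximum matching from a subset of one side is a nondecreasing submodular function of that subset. It is the rank function of a transversal matroid [7]. Distinct roots have disjoint sets of slots, so f_E inherits both properties. ∎

Let f be f_A or f_E. The *greedy algorithm* starts with R=∅ and, while f(R)<|E|, adds a node that increases f the most. For f_A this is the Greedy algorithm of [1]. For f_E the trees are read off from the final matching.

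**Theorem IV.1:** For each of the two problems, the greedy algorithm is a polynomial-time (ln|V|+1)-approximation.

*Proof:* Let R* be an optimal set, let k=|R*|, and put δ=|E|−f(R). By Lemma IV.1,

δ = f(R∪R*) − f(R) ≤ Σ_{v∈R*} ( f(R∪{v}) − f(R) ).

So each step lowers the positive integer δ by at least δ/k, and hence by at least one. Initially δ=|E|<k|V|, because k trees cover E. After ⌈k ln|V|⌉ steps, δ ≤ |E|/|V| < k, so at most k−1 further steps are needed. The total is at most k(ln|V|+1). ∎

### B. The lower bound

Consider a set cover instance: a family 𝒮 of nonempty sets with union X. Let σ be the size of a smallest subfamily covering X, and let N=Σ_{S∈𝒮}|S| be the size of the instance. We use the following result of Dinur and Steurer [8, Corollary 1.5 and Section 6.2], which builds on Feige [9] and Moshkovitz [10].

> For every fixed α>0, it is NP-hard to approximate set cover within a factor (1−α)ln N.

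It does not matter here whether size is measured by N or by |X|. The hard instances satisfy |𝒮| ≤ |X|^{O(α)}, so ln N ≤ (1+O(α))ln|X|. Eppstein [11] makes the same point about Feige's instances.

Build a graph G from the following parts:

- a path g–m–h;
- for each S∈𝒮, a node S adjacent to g;
- for each x∈X, two nodes x and x′ that form a triangle with h;
- for each pair with x∈S, a node p(S,x) adjacent to S and to x.

Then N ≤ |V| ≤ 7N.

**Lemma IV.2:** OPT_A(G) ≤ σ+2. Moreover, any E-feasible set R yields, in polynomial time, a cover of X by at most |R| sets.

*Proof:* The distances from g and from h are as follows.

| root | distance 1 | distance 2 | distance 3 |
|---|---|---|---|
| g | m, all S | h, all p(S,x) | all x, x′ |
| h | m, all x, x′ | g, all p(S,x) | all S |

For either root, each node at distance 1 or 2 has only one parent. The resulting unavoidable edges are all edges of G except the edges (x,x′). If x∈S, then d(S,x)=2 and d(S,h)=3, so x is the only parent of x′ for the root S. Hence any set cover, together with g and h, is A-feasible.

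For the second claim, fix x. Let Z_x consist of x, x′, and the nodes S and p(S,x) with x∈S. The nodes r outside Z_x have these distances, where y ranges over X∖{x}.

| r | h | m, y, y′ | g, p(T,y) | T with x∉T |
|---|---|---|---|---|
| d(r,h) | 0 | 1 | 2 | 3 |
| d(r,x) | 1 | 2 | 3 | 4 |

The only neighbors of x′ are x and h, so d(r,x′)=d(r,h)+1=d(r,x). Thus (x,x′) is horizontal for every root outside Z_x, and R meets every Z_x.

Now replace each root S or p(S,x) by the set S, replace each root x or x′ by some set containing x, and discard g, m and h. The resulting sets cover X. ∎

**Theorem IV.2:** Let 0<ε<1 be fixed. Unless P=NP, neither problem has a polynomial-time algorithm with ratio (1−ε)ln|V| on all sufficiently large unweighted graphs.

*Proof:* Suppose that one of the problems has such an algorithm. Fix an integer k≥1 with (1−ε)(1+2/k) < 1−ε/2. Given a set cover instance, first try all subfamilies of fewer than k sets. This either finds an optimal cover or shows that σ≥k.

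In the latter case, run the algorithm on G. For either problem, the optimum is at most σ+2 and the output is E-feasible. By Lemma IV.2 we obtain a cover of size at most

(1−ε)·ln(7N)·(σ+2) ≤ (1−ε)(1+2/k)·ln(7N)·σ.

For all large N this is at most (1−ε/2)(ln N)σ. Instances of bounded size can be solved exactly. The quoted result now gives P=NP. ∎

### C. Why the trees are revised

Theorem IV.3 of [1] states an O(ln|V|) ratio for Max_New_Edges. At each step, this heuristic takes an unused root and a BFS-tree at it that together cover the most uncovered edges. It keeps that tree permanently. The stated ratio does not hold for every run.

Consider the graph F_t of Section III. In the first step all BFS-trees tie, so the heuristic may take the root s with h as the parent of every b_i. The root s cannot be used again, and (a_i,b_i) is horizontal for every remaining root other than a_i and b_i. This run therefore uses at least t+1=|V|/2 roots, while OPT_E=2.

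The example concerns the worst case only and says nothing about the average over random tie-breaking. The claim of [1] that the E-Problem has a polynomial-time O(ln|V|)-approximation remains true, by Theorem IV.1.

## V. CONCLUSION

Subdividing each edge twice and joining the new nodes to a hub reduces vertex cover to both monitoring problems at once. In the resulting graph, the middle edge of a link can be observed only from that link, while any vertex cover with at least three nodes observes every edge under every choice of trees. This proves the NP-hardness theorem of [1] in full. Assuming P≠NP, the best polynomial-time approximation ratio for each problem is ln|V| to leading order.
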